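\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{A Factor $d$ per Round: The Round Complexity of Gradient Aggregation with Adversarial Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose each part of a training set is stored on $d$ of $m$ workers, and a fraction $p$ of the workers fail to respond. Approximate gradient codes recover the gradient with squared error $p^d$ when the failures are random. Against an adversary, the best known error is of order $1/d$. We determine how many rounds of interaction are needed to close this gap when each worker returns one vector per round and the adversary chooses new stragglers in every round.
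We give a $k$-round protocol with error $(C/d)^k$ for all $k\le cd/\log d$, and a protocol that reaches error $p^{(1-\delta)d}$ in $O(d/\log d)$ rounds. In both, the server carries a single gradient-length vector between rounds.
Conversely, for every data placement, any linear protocol that carries at most about $pm/(4d)$ vectors between rounds has error at least $(p/25d)^k$. In this model the round complexity is therefore $\Theta(\log(1/\epsilon)/\log d)$ for every error $\epsilon$ between $p^{(1-\delta)d}$ and $1/d$.
\end{abstract}

\section{Introduction}

In synchronous distributed training, a server repeatedly collects the average gradient of a dataset that is spread over many workers. Slow workers, called \emph{stragglers}, delay every such step. Ignoring them removes the delay, but it also removes their data from the gradient. Gradient coding \cite{tandon} addresses this by storing each part of the data on $d$ workers and having each worker return one linear combination of its partial gradients.

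Exact recovery requires $d$ to exceed the number of stragglers. When a constant fraction $p$ of a large cluster may straggle, one has to settle for an approximate gradient \cite{raviv,charles}. The available accuracy then depends heavily on how the stragglers are chosen. For independent stragglers, the optimal squared error is $p^d$. For adversarial stragglers, the best known codes have squared error of order $1/d$; see the comparison in \cite{glasgow}.

Lost data does not explain this gap. If the dataset is cut into sufficiently many parts and these are placed at random, then no set of stragglers holds all copies of much more than a $p^d$ fraction of the parts. The difficulty is that a worker must combine its gradients before it knows who else will answer. It is natural to let the server ask again, with new coefficients, after seeing who responded. The adversary, however, may then silence a different set of workers. This leads to the question that we study:
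\begin{center}
\emph{With replication $d$, how many rounds are needed to reach error $\epsilon$\\ against stragglers that are chosen anew in each round?}
\end{center}

\subsection{Our Contributions}

We answer this question up to a constant factor for $p^{(1-\delta)d}\le\epsilon\le 1/d$, and we find the leading constant for $\epsilon\ge e^{-cd}$. Throughout, $p$ and $\delta$ are fixed and $d$ is large.

\paragraph{Upper bounds.} We show that a random placement supports a protocol whose error after $k$ rounds is at most
$$(C/d)^k\qquad\text{for all } k\le cd/\log d.$$
It also supports a protocol that reaches error $p^{(1-\delta)d}$ in $O(d/\log d)$ rounds. No data is moved after the initial placement, and the server keeps only a running estimate of the gradient between rounds. These results are stated in Theorem \ref{thm:upper}.

The obvious protocol asks the holders of each part to share its remaining weight equally, rescales by $1/(1-p)$, and repeats. If the adversary never changes the stragglers, its error is a $2k$-th central moment of a binomial variable and behaves like $(k/d)^k$. It therefore needs $\Omega(d)$ rounds to reach exponentially small error. The loss occurs because the remaining error concentrates on parts whose holders are correlated. We prove that a round can remove a factor of order $d$ from \emph{any} residual that is not concentrated on an exponentially small set of parts.

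\paragraph{Lower bounds.} Theorem \ref{thm:lower} shows that no placement and no linear protocol can achieve error below $(p/25d)^k$, provided that the server carries at most about $pm/(4d)$ gradient-length vectors from one round to the next. Here $m$ is the number of workers. This covers every protocol that runs an adaptively chosen gradient code in each round and adds the decoded vector to its estimate. Theorem \ref{thm:memory} gives a bound of the same form with unlimited memory, for placements with small pairwise overlaps and decoders whose coefficients are not very large. We do not prove a round lower bound for arbitrary placements and unlimited memory together.

\subsection{Related Work}

\cite{raviv} used expander graphs to obtain adversarial error $O(p/((1-p)d))$, and proved a lower bound of order $p/d$ when there are as many parts as workers. Block designs and their relatives give further codes for adversarial stragglers \cite{kadhe,jiang}, and \cite{munim} studies codes with shorter messages. Exponentially small error under random stragglers was obtained in \cite{charles,shroff}. \cite{glasgow} combines error $p^{d-o(d)}$ under random stragglers with a constant adversarial error. Convergence of gradient descent with approximate codes is analyzed in \cite{erasurehead,bitar,glasgow}. All of these works use one round per gradient.

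Interaction has been studied for \emph{exact} recovery. \cite{hofmeister,jain} use it to identify Byzantine workers, with a replication factor that still exceeds the number of faulty workers. \cite{krishnan} codes across time under restrictions on how the straggler pattern evolves. We know of no published trade-off between rounds, replication and approximation error for adversarial stragglers.

Our proofs borrow from other areas. The truncation argument in Lemma \ref{lem:placement} and the reweighting in Lemma \ref{lem:weights} adapt ideas from heavy-tailed mean estimation \cite{lugosi,dkp}. Lemma \ref{lem:compress} uses the small-ball method \cite{mendelson}. Representing a polynomial by tensor features is a standard kernel construction; see \cite{sss}. The first lower bound applies the dual-set sparsification lemma of \cite{bdm}, which builds on \cite{bss}.

\section{Problem Setup}\label{sec:setup}

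There are $m$ workers and $n$ data parts with gradients $g_1,\dots,g_n$. A \emph{placement with replication $d$} assigns to each part $i$ a list $J_i=(j_{i1},\dots,j_{id})\in[m]^d$ of the workers that store it. Repetitions are allowed.

For $v\in\real^n$, let $g[v]=\frac1n\sum_i v_ig_i$. The server wants $g[\ones]$. For a probability vector $\nu$ on $[n]$, we write $\|v\|_{s,\nu}=(\sum_i\nu_i|v_i|^s)^{1/s}$ and $\ip{u}{v}_\nu=\sum_i\nu_iu_iv_i$. We drop $\nu$ when it is uniform. Products of vectors in $\real^n$ are entrywise. In all other spaces, $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the usual Euclidean norm and inner product. Logarithms are natural unless a base is shown.

\begin{definition}
A $k$-round protocol with memory $M$ starts from $V_0=\{0\}\subseteq\real^n$. Round $t$ has three steps.
\begin{enumerate}
\item The server chooses a vector $E^t_j\in\real^n$ for each worker $j$, supported on the parts that $j$ stores.
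\item The adversary sees these vectors and chooses $S_t\subseteq[m]$ with $|S_t|\ge(1-p)m$. The server receives $g[E_j^t]$ for $j\in S_t$.
\item The server retains at most $M$ linear combinations of the vectors it now has. That is, it chooses a subspace $V_t\subseteq V_{t-1}+\spn\{E_j^t:j\in S_t\}$ with $\dim V_t\le M$.
\end{enumerate}
The output is $g[v]$ for some $v\in V_k$. Each choice of the server may depend on all the sets $S_t$ seen so far. The \emph{error} of the protocol is the largest value of $\|\ones-v\|_2^2$ that the adversary can force.
\end{definition}

For $k=1$ this is the usual worst-case error of an approximate gradient code. Memory counts only gradient-length vectors kept between rounds. We do not charge for computing, storing or sending coefficients, since these costs do not depend on the dimension of the gradients. By Cauchy--Schwarz, a protocol with error $\epsilon$ satisfies
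\begin{equation}\label{eq:cs}
|g[v]-g[\ones]|^2\le\epsilon\cdot\frac1n\sum_{i=1}^n|g_i|^2 .
\end{equation}

We use the minimax theorem and the symmetrization, contraction and Efron--Stein inequalities \cite{blm} without further comment. We also need two more specific inequalities.

\begin{lemma}[\cite{bousquet,maurer}]\label{lem:tools}\leavevmode
\begin{enumerate}
\item Let $W=\sup_{f\in\mathcal F}\sum_{\ell=1}^d f(X_\ell)$, where the $X_\ell$ are i.i.d.\ and $\mathcal F$ is a separable class of centered functions with $|f|\le b$ and variance at most $1$. Then for $x>0$,
$$\PP[W\ge\EE W+x]\le\exp\left(-\frac{x}{2b}\log\Big(1+\frac{bx}{d+2b\,\EE W}\Big)\right).$$
\item Let $b_1(\psi),\dots,b_m(\psi)$ be Euclidean vectors indexed by $\psi$. Let $\rho_j$ be independent random signs, and let $\xi'_j$ be independent vectors of independent random signs. Then
$$\EE\sup_\psi\sum_j\rho_j|b_j(\psi)|\le\sqrt2\,\EE\sup_\psi\sum_j\ip{\xi'_j}{b_j(\psi)}.$$
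\end{enumerate}
\end{lemma}

The first statement is Bousquet's inequality, weakened using $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$.

\section{The Protocol and Its Error Analysis}

Suppose the server currently holds $g[v]$, and call $r=\ones-v$ the \emph{residual}. If worker $j$ gives part $i$ the weight $r_ia_{ij}$, then summing the answers from $S$ gives that part the weight $r_i\alpha_S(i)$, where
$$\alpha_S(i)=\sum_{j\in S}a_{ij}.$$
We would like to divide by $\alpha_S(i)$. The workers cannot do so because they do not know $S$, and the server cannot do so because it does not see individual parts.

We proceed in two steps. First, we choose the $a_{ij}$ so that, for every $S$, the function $\alpha_S(i)$ is close to an inner product between a short vector depending on $i$ and a short vector depending on $S$. A polynomial approximation of $1/\alpha_S(i)$ then has the same form. Second, we show that any multiplier of this form can be applied approximately with one message per worker.

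Fix parameters $0<\gamma<\min\{1/4,1-p\}$ and $\lambda\ge2\sqrt\gamma$, and an integer $s\ge4$. In this section $C$ denotes a constant that depends only on $p,\gamma,\lambda,s$ and may change from line to line. We assume that $m\ge d$ and that $d$ is large in terms of these parameters. Put
$$B=\lambda/\gamma\ge4,\qquad R=\big\lfloor\min\{1,\lambda^2/64\}\,d\big\rfloor,\qquad \mathcal Q=\{Q\in\real^{m\times m}:0\preceq Q\preceq I,\ \tr Q\le R\}.$$
Let $\chi_j=\sqrt m\,(e_j-\ones/m)\in\real^m$, and let $\iota_S=\ones_S/\sqrt m$ for $S\subseteq[m]$. For uniform $j$, the vector $\chi_j$ has mean zero and covariance at most $I$. Moreover,
\begin{equation}\label{eq:chi}
|\chi_j|\le\sqrt m,\qquad|\iota_S|\le1,\qquad\ip{\chi_j}{\iota_S}=\ones_S(j)-|S|/m.
\end{equation}
For a list $J=(j_1,\dots,j_d)$ and $Q\in\mathcal Q$, define
$$Z(J,Q)=\max_{|y|\le1}\frac1d\sum_{\ell=1}^d\min\big\{\ip{y}{Q^{1/2}\chi_{j_\ell}},\,B\big\}.$$
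Finally, with $H$ the binary entropy in nats, let
$$\pi_1=(1+\lambda/18)^{-\gamma d/16},\qquad\pi_2=e^{H(2\gamma)d}(p+\gamma)^{(1-2\gamma)d},\qquad\eta_1=2\pi_1+p^d,\qquad\eta_2=2\pi_2+p^d .$$
The following lemma contains everything that we need from the placement.

\begin{lemma}\label{lem:placement}
Let $n\ge Cp^{-d}m^2\log m$, and draw $J_1,\dots,J_n$ independently and uniformly from $[m]^d$. With probability at least $1-e^{-m}$, both of the following hold.
\begin{enumerate}
\item For every $Q\in\mathcal Q$, at most $\eta_1n$ parts have $Z(J_i,Q)>\lambda$.
\item For every $S$ with $|S|\ge(1-p-\gamma)m$, at most $\eta_2n$ parts have fewer than $2\gamma d$ entries of $J_i$ in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $Q$ and let $J$ be uniform. Write $[x]_B$ for $x$ clipped to $[-B,B]$, so that $\min\{x,B\}\le[x]_B$. For $|y|\le1$, the variable $X_{\ell,y}=\ip{y}{Q^{1/2}\chi_{j_\ell}}$ is centered and has variance at most $1$. Hence
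$$\EE[X_{\ell,y}]_B\le\EE\big[|X_{\ell,y}|\,\ones\{|X_{\ell,y}|>B\}\big]\le1/B\le\lambda/4.$$
Let $W=\sup_{|y|\le1}\sum_\ell\big([X_{\ell,y}]_B-\EE[X_{\ell,y}]_B\big)$, so that $Z(J,Q)\le\lambda/4+W/d$. Symmetrization and contraction give
$$\EE W\le2\,\EE\Big|\sum_\ell\rho_\ell Q^{1/2}\chi_{j_\ell}\Big|\le2\sqrt{dR}\le\min\{2d,\lambda d/4\}.$$
Apply Lemma \ref{lem:tools}(1) with $b=2B$ and $x=\lambda d/4$. Since $d+2b\,\EE W\le9Bd$, we get
$$\PP[Z(J,Q)>3\lambda/4]\le\exp\Big(-\frac{\gamma d}{16}\log\Big(1+\frac{\lambda}{18}\Big)\Big)=\pi_1.$$

If $N$ is binomial with $n$ trials and success probability at most $\pi$, then $\EE e^N\le e^{2\pi n}$. Thus
\begin{equation}\label{eq:binomial}
\PP[N\ge(2\pi+x)n]\le e^{-xn}.
\end{equation}
By \eqref{eq:chi}, $Z(J,Q)$ is $\sqrt m$-Lipschitz in $Q^{1/2}$ for the operator norm. The set $\{Q^{1/2}:Q\in\mathcal Q\}$ contains a $\lambda/(4\sqrt m)$-net of size at most $(1+8\sqrt m/\lambda)^{m^2}$. We apply \eqref{eq:binomial} with $x=p^d$ at each net point. This shows that the first claim fails with probability at most $(1+8\sqrt m/\lambda)^{m^2}e^{-np^d}$.

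For a fixed $S$, a union bound over the positions that land in $S$ shows that a uniform list has fewer than $2\gamma d$ entries in $S$ with probability at most $\pi_2$. By \eqref{eq:binomial}, the second claim fails with probability at most $2^me^{-np^d}$. The assumption on $n$ makes the sum of the two failure probabilities at most $e^{-m}$.
\end{proof}

From now on we fix a placement with these two properties. In the next lemma, $\nu$ describes where the current residual lies. It may be arbitrary, while the exceptional set is always small in the \emph{uniform} measure.

\begin{lemma}\label{lem:weights}
For every probability vector $\nu$ on $[n]$, there are a set $G\subseteq[n]$ with $|G|\ge(1-\eta_1)n$, weights $a_{ij}\ge0$, and vectors $u_i,z_i\in\real^m$ with the following properties. The weights and vectors vanish for $i\notin G$, and $a_{ij}=0$ unless worker $j$ stores part $i$. For $i\in G$ and every $S\subseteq[m]$:
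\begin{enumerate}
\item $\sum_ja_{ij}=1$, and $\alpha_S(i)\ge\gamma$ if at least $2\gamma d$ entries of $J_i$ lie in $S$.
\item $\alpha_S(i)=|S|/m+\ip{u_i}{\iota_S}+\ip{z_i}{\iota_S}$, and $|u_i|\le2\lambda$.
\end{enumerate}
In addition,
\begin{equation}\label{eq:spectral}
\sum_i\nu_iz_iz_i^\top\preceq\frac CdI\qquad\text{and}\qquad\sum_{i,j}\nu_ia_{ij}^2\le\frac Cd .
\end{equation}
\end{lemma}

\begin{proof}
For $\omega_i\in[0,1]^d$, put $\bar\omega_i=\frac1d\sum_\ell\omega_{i\ell}$ and $y_i=\frac1d\sum_\ell\omega_{i\ell}\chi_{j_{i\ell}}$. The function
\begin{equation}\label{eq:game}
\sum_i\nu_i\left[y_i^\top Qy_i+B^2(1-\bar\omega_i)^2\right]
\end{equation}
is continuous, convex in $\omega\in[0,1]^{n\times d}$, and affine in $Q\in\mathcal Q$. Let $(\omega,Q)$ be a saddle point, with $\omega$ minimizing and $Q$ maximizing. Each $\omega_i$ with $\nu_i>0$ minimizes its own bracket. We may assume this also when $\nu_i=0$, because such parts do not affect \eqref{eq:game}.

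We first use the optimality of $Q$. Let $\Sigma=\sum_i\nu_iy_iy_i^\top$ have eigenvalues $\tau_1\ge\dots\ge\tau_m\ge0$. Comparing with $\omega=0$ gives $\tr(Q\Sigma)\le B^2$. Since $Q$ is a maximizer, $\tr(Q\Sigma)\ge\tau_1+\dots+\tau_R$. Therefore $\tau_R\le B^2/R\le C/d$. If $q_a\in[0,1]$ are the diagonal entries of $Q$ in an eigenbasis of $\Sigma$, then
$$R\tau_R+\sum_{\tau_a>\tau_R}(\tau_a-\tau_R)\le\tr(Q\Sigma)\le R\tau_R+\sum_{\tau_a>\tau_R}q_a(\tau_a-\tau_R).$$
So $q_a=1$ whenever $\tau_a>\tau_R$. As $Q\preceq I$, the matrix $Q$ fixes these eigenvectors. The orthogonal projection $P$ onto their span therefore satisfies
$$P\preceq Q\qquad\text{and}\qquad(I-P)\Sigma(I-P)\preceq\tau_RI.$$

We next use the optimality of $\omega$. Let $G=\{i:Z(J_i,Q)\le\lambda\}$, which has the required size by Lemma \ref{lem:placement}. Writing the norm as a maximum over the unit ball and exchanging the minimum and maximum gives
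$$\min_{\omega'\in[0,1]^d}\left\{\Big|\frac1d\sum_\ell\omega'_\ell Q^{1/2}\chi_{j_{i\ell}}\Big|+\frac Bd\sum_\ell(1-\omega'_\ell)\right\}=Z(J_i,Q).$$
For $i\in G$, the minimum of the bracket in \eqref{eq:game} is thus at most $\lambda^2$. It follows that $|Py_i|\le\lambda$ and $1-\bar\omega_i\le\lambda/B=\gamma$. For these parts, define
$$a_{ij}=\frac1{d\bar\omega_i}\sum_{\ell:\,j_{i\ell}=j}\omega_{i\ell},\qquad u_i=\frac{Py_i}{\bar\omega_i},\qquad z_i=\frac{(I-P)y_i}{\bar\omega_i}.$$
Property 1 holds because $\sum_\ell(1-\omega_{i\ell})\le\gamma d$. We have $\sum_ja_{ij}\chi_j=u_i+z_i$ and $\bar\omega_i\ge1/2$. Together with \eqref{eq:chi}, this gives property 2. It also gives $\sum_i\nu_iz_iz_i^\top\preceq4\tau_RI$. Finally, $m\sum_ja_{ij}^2=1+|u_i|^2+|z_i|^2$ for $i\in G$, so
$$\sum_{i,j}\nu_ia_{ij}^2\le\frac{1+4\lambda^2}{m}+4\tau_R\le\frac Cd.\qedhere$$
\end{proof}

Suppose now that part $i$ has a feature vector $\Psi_i$. If each worker could send one message per feature, the server could give part $i$ the weight $r_i\alpha_S(i)\ip{\Psi_i}{\Xi}$ for any $\Xi$ that it chooses after seeing $S$. The next lemma shows that a single message per worker is almost as useful. The price is an error that does not depend on the number of features, and the loss of $\gamma m$ further workers.

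\begin{lemma}\label{lem:compress}
Let $a_{ij}\ge0$ satisfy $\sum_ja_{ij}\le1$ for all $i$ and $\sum_{i,j}\nu_ia_{ij}^2\le\beta^2$, where $\beta>0$. Let $\Psi_1,\dots,\Psi_n$ lie in the unit ball of a finite-dimensional Euclidean space. There is a matrix $F\in\real^{n\times m}$, with $F_{ij}=0$ whenever $a_{ij}=0$, that has the following property.

Let $S\subseteq[m]$ and $A>0$. For each $S'\subseteq S$ with $|S\setminus S'|\le\gamma m$, let $|\Xi_{S'}|\le A$ and put
$$h_{S'}(i)=\alpha_{S'}(i)\ip{\Psi_i}{\Xi_{S'}}.$$
Then there are a vector $w$ supported on $S$ and a convex combination $h$ of the $h_{S'}$ such that
$$\|Fw-h\|_{2,\nu}\le CA\beta\qquad\text{and}\qquad\|Fw-h\|_{s,\nu}\le CA\beta^{1/s}.$$
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in the feature space, and set $F_{ij}=a_{ij}\ip{\xi_j}{\Psi_i}$. Below, $\psi$ ranges over the unit ball of $L^2(\nu)$. Put
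$$b_j(\psi)=m\sum_i\nu_i\psi_ia_{ij}\Psi_i .$$
For any independent centered vectors $\xi'_j$ with identity covariance, we have
\begin{equation}\label{eq:width}
\EE\sup_\psi\frac1m\sum_j\ip{\xi'_j}{b_j(\psi)}=\EE\Big(\sum_i\nu_i\Big(\sum_ja_{ij}\ip{\xi'_j}{\Psi_i}\Big)^2\Big)^{1/2}\le\beta.
\end{equation}

We first show that, for every $\psi$, most of the projections $\ip{\xi_j}{b_j(\psi)}$ control the length of $b_j(\psi)$. Let $\theta=\gamma/8$ and $t_0=4\beta/\theta^2$, and define
$$D_j(\psi)=|b_j(\psi)|-\theta^{-1}|\ip{\xi_j}{b_j(\psi)}|,\qquad\phi(x)=\min\{1,\max\{x,0\}/t_0\}.$$
For fixed $\psi$, we have $\EE\phi(D_j(\psi))\le\PP[|N(0,1)|<\theta]\le\theta$. We symmetrize and then remove the $1/t_0$-Lipschitz function $\phi$ by contraction. We bound the first term of $D_j$ by Lemma \ref{lem:tools}(2) and the second by contraction. With \eqref{eq:width}, this gives
\begin{align*}
\EE\sup_\psi\frac1m\sum_j\phi(D_j(\psi))&\le\theta+\frac2{t_0}\,\EE\sup_\psi\frac1m\sum_j\rho_jD_j(\psi)\\
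&\le\theta+\frac2{t_0}\Big(\sqrt2+\frac1\theta\Big)\beta\le2\theta=\frac\gamma4.
\end{align*}
By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:few}
|\{j:D_j(\psi)\ge t_0\}|\le\gamma m\quad\text{for all }\psi.
\end{equation}
Next, let $N_i=\sum_j|F_{ij}|$. Minkowski's inequality and the Gaussian moment bound give $\EE N_i^{2s-2}\le(2s)^{s-1}$. Hence $\|N\|_{2s-2,\nu}\le2\sqrt{2s}$ with probability at least $3/4$. We fix $\xi_1,\dots,\xi_m$ for which this and \eqref{eq:few} both hold. The choice does not depend on $S$, $A$ or the $\Xi_{S'}$.

Let $\mathcal W$ be the set of vectors supported on $S$ with entries in $[-A/\theta,A/\theta]$. Given $\psi$, take $S'=\{j\in S:D_j(\psi)<t_0\}$. This set is admissible by \eqref{eq:few}, and
\begin{align*}
\ip{\psi}{h_{S'}}_\nu&=\frac1m\sum_{j\in S'}\ip{b_j(\psi)}{\Xi_{S'}}\le\frac Am\sum_{j\in S'}|b_j(\psi)|\\
&\le At_0+\frac A{\theta m}\sum_{j\in S}|\ip{\xi_j}{b_j(\psi)}|=At_0+\max_{w\in\mathcal W}\ip{\psi}{Fw}_\nu .
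\end{align*}
Thus $\max_\psi\min_{h,w}\ip{\psi}{h-Fw}_\nu\le At_0$, where $h$ ranges over the convex hull of the $h_{S'}$ and $w$ over $\mathcal W$. By the minimax theorem, a single pair $(h,w)$ satisfies $\|Fw-h\|_{2,\nu}\le At_0\le CA\beta$.

For this pair, $e=Fw-h$ satisfies $|e_i|\le A(1+N_i/\theta)$, so $\|e\|_{2s-2,\nu}\le CA$. Cauchy--Schwarz now gives $\|e\|_{s,\nu}^s\le\|e\|_{2,\nu}\|e\|_{2s-2,\nu}^{s-1}\le CA^s\beta$.
\end{proof}

We can now describe one round. Given a residual $r\ne0$, define
\begin{equation}\label{eq:nu}
\nu_i=\frac{r_i^2}{2n\|r\|_2^2}+\frac{|r_i|^s}{2n\|r\|_s^s}.
\end{equation}
The second term lets us control $\|r\|_s$, which prevents the residual from accumulating on the exceptional parts. For every $x\in\real^n$,
\begin{equation}\label{eq:transfer}
\|rx\|_2\le2\|r\|_2\|x\|_{2,\nu}\qquad\text{and}\qquad\|rx\|_s\le2\|r\|_s\|x\|_{s,\nu}.
\end{equation}
Apply Lemma \ref{lem:weights} to $\nu$. For a degree $K$ to be chosen, define the features
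\begin{equation}\label{eq:features}
\Psi_i=\frac12\bigoplus_{\ell=0}^K\Big(\frac{u_i}{4\lambda}\Big)^{\otimes\ell}.
\end{equation}
These have norm at most $1$. Let $F$ be the matrix given by Lemma \ref{lem:compress}, with $\beta=C/\sqrt d$.

For each $S'$ with $|S'|\ge(1-p-\gamma)m$, we will choose a real polynomial $\varphi_{S'}(x)=\sum_{\ell\le K}\varphi_\ell x^\ell$ that is bounded by $A/2$ on the complex disc $|x|\le4\lambda$. Put
$$\Xi_{S'}=2\bigoplus_{\ell=0}^K\varphi_\ell\,(4\lambda\,\iota_{S'})^{\otimes\ell}.$$
Parseval's identity on the circle $|x|=4\lambda$ gives $|\Xi_{S'}|\le A$. Also, $\ip{\Psi_i}{\Xi_{S'}}=\varphi_{S'}(\ip{u_i}{\iota_{S'}})$. Algorithm \ref{alg:server} summarizes the protocol.

\begin{algorithm}[tb]
\caption{The server's protocol}
\label{alg:server}
\begin{algorithmic}
\STATE {\bfseries Input:} a placement, $k$, $\gamma$, $\lambda$, $s$, and polynomials $\varphi_{S'}$ of degree at most $K$
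\STATE $r\gets\ones$, $\hat g\gets0$
\FOR{$t=1$ {\bfseries to} $k$, stopping early if $r=0$}
\STATE Form $\nu$ by \eqref{eq:nu}, the weights by Lemma \ref{lem:weights}, the features by \eqref{eq:features}, and $F$ by Lemma \ref{lem:compress}
\STATE Ask each worker $j$ for $Y_j=\frac1n\sum_ir_iF_{ij}g_i$
\STATE Wait until a set $S$ of at least $(1-p)m$ workers has answered
\STATE Choose $w$ supported on $S$ as in Lemma \ref{lem:compress}
\STATE $\hat g\gets\hat g+\sum_{j\in S}w_jY_j$ and $r\gets r(\ones-Fw)$
\ENDFOR
\STATE {\bfseries Output:} $\hat g$, which equals $g[\ones-r]$
\end{algorithmic}
\end{algorithm}

The new residual is $r'=r(\ones-h)-r(Fw-h)$. By Lemma \ref{lem:compress}, \eqref{eq:transfer} and the convexity of norms, every choice of the adversary leads to
\begin{align}
\|r'\|_2&\le\max_{S'}\|r(\ones-h_{S'})\|_2+CAd^{-1/2}\|r\|_2,\label{eq:step2}\\
\|r'\|_s&\le\Big(\max_{S'}\|\ones-h_{S'}\|_\infty+CAd^{-1/(2s)}\Big)\|r\|_s.\label{eq:steps}
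\end{align}
Both maxima are over $|S'|\ge(1-p-\gamma)m$. For such a set, write $q=|S'|/m$, $x_i=\ip{u_i}{\iota_{S'}}$ and $\zeta_i=\ip{z_i}{\iota_{S'}}$. Lemma \ref{lem:weights} gives $|x_i|\le2\lambda$ and $\|\zeta\|_{2,\nu}\le C/\sqrt d$. We have $h_{S'}(i)=0$ outside $G$, while for $i\in G$,
\begin{equation}\label{eq:ideal}
|h_{S'}(i)|\le|\varphi_{S'}(x_i)|,\qquad1-h_{S'}(i)=\big[1-(q+x_i)\varphi_{S'}(x_i)\big]-\zeta_i\varphi_{S'}(x_i).
\end{equation}
It remains to choose polynomials that approximate $1/(q+x)$. Two different choices give the two parts of our main theorem.

\begin{theorem}\label{thm:upper}
For $p,\delta\in(0,1)$, there are constants $c,C,d_0>0$ such that the following holds. Let $m\ge d\ge d_0$ and $n\ge Cp^{-d}m^2\log m$. With probability at least $1-2e^{-m}$, a uniformly random placement with replication $d$ admits both of the following protocols with memory $1$.
\begin{enumerate}
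\item For every $k\le cd/\log d$, a $k$-round protocol with error at most $(C/d)^k$.
\item A protocol with at most $Cd/\log d$ rounds and error at most $p^{(1-\delta)d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:placement} once for each part. Let $r_t$ be the residual after $t$ rounds, so that $r_0=\ones$. By H\"older's inequality, any set $I$ of at most $\eta n$ parts satisfies
\begin{equation}\label{eq:holder}
\|r\ones_I\|_2\le\eta^{1/2-1/s}\|r\|_s.
\end{equation}

For the first part, take $\lambda=(1-p)/16$, $\gamma=\lambda^2/4$, $s=4$ and $K=\lceil\log_2d\rceil$. Then $q\ge(1-p)/2=8\lambda$. Let
$$\varphi_{S'}(x)=\frac1q\sum_{\ell=0}^K\Big(-\frac xq\Big)^\ell.$$
On the disc $|x|\le4\lambda$, we have $|\varphi_{S'}(x)|\le4/(1-p)$ and $|1-(q+x)\varphi_{S'}(x)|=|x/q|^{K+1}\le1/d$. We may therefore take $A=8/(1-p)$. By \eqref{eq:ideal},
$$\|\ones_G(\ones-h_{S'})\|_{2,\nu}\le C/\sqrt d\qquad\text{and}\qquad\|\ones-h_{S'}\|_\infty\le C.$$
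For large $d$, we also have $\eta_1^{1/4}\le e^{-c_1d}$ with $c_1=c_1(p)>0$. We use \eqref{eq:transfer} on $G$ and \eqref{eq:holder} on its complement. Then \eqref{eq:step2} and \eqref{eq:steps} become, for some $C_1\ge1$,
$$\|r_{t+1}\|_2\le\frac{C_1}{\sqrt d}\|r_t\|_2+e^{-c_1d}\|r_t\|_4,\qquad\|r_{t+1}\|_4\le C_1\|r_t\|_4.$$
Iterating gives $\|r_k\|_2\le(C_1/\sqrt d)^k+kC_1^ke^{-c_1d}$. If $k\le2c_1d/\log d$, then $e^{-c_1d}\le d^{-k/2}$. In that case
$$\|r_k\|_2\le(k+1)(C_1/\sqrt d)^k\le(2C_1/\sqrt d)^k,$$
which proves the first part.

For the second part, choose $\gamma$ so small that $\pi_2\le p^{(1-\delta/4)d}$, and then choose $\lambda\ge1$ so large that $\pi_1\le p^d$. Both choices depend only on $p$ and $\delta$. They give
$$\eta:=\eta_1+\eta_2\le6p^{(1-\delta/4)d}.$$
Set $s=\lceil8/\delta\rceil$, $\Lambda=1+2\lambda$, $D=\lfloor(\log_5d)/(2s)\rfloor$ and $K=2D-1$. Writing $y=q+x$, let
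$$\varphi_{S'}(x)=\frac y{\Lambda^2}\sum_{\ell=0}^{D-1}\Big(1-\frac{y^2}{\Lambda^2}\Big)^\ell,\qquad\text{so that}\qquad1-y\,\varphi_{S'}(x)=\Big(1-\frac{y^2}{\Lambda^2}\Big)^D.$$
On the disc $|x|\le4\lambda$, we have $|y|\le2\Lambda$ and hence $|\varphi_{S'}(x)|\le5^D/2$. We may therefore take $A=d^{1/(2s)}$. For real $|x|\le2\lambda$, we have $0\le1-y^2/\Lambda^2\le1$ and hence $|\varphi_{S'}(x)|\le D$. In particular, $\|\ones-h_{S'}\|_\infty\le1+D$.

By Lemmas \ref{lem:placement} and \ref{lem:weights}, all but at most $\eta n$ parts lie in $G$ and satisfy $q+x_i+\zeta_i=\alpha_{S'}(i)\ge\gamma$. For each such part, either $q+x_i\ge\gamma/2$ or $|\zeta_i|\ge\gamma/2$. In both cases, \eqref{eq:ideal} gives
$$|1-h_{S'}(i)|\le\exp\Big(-\frac{D\gamma^2}{4\Lambda^2}\Big)+\Big(\frac2\gamma+D\Big)|\zeta_i|.$$
The right-hand side has $L^2(\nu)$ norm at most a fixed negative power of $d$. We use \eqref{eq:transfer} on these parts and \eqref{eq:holder} on the rest. For some $c_2=c_2(p,\delta)>0$ and all large $d$, \eqref{eq:step2} and \eqref{eq:steps} then become
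$$\|r_{t+1}\|_2\le d^{-c_2}\|r_t\|_2+(\log d)\,\eta^{1/2-1/s}\|r_t\|_s,\qquad\|r_{t+1}\|_s\le(\log d)\|r_t\|_s.$$
Take $k=\lceil d\log(1/p)/(c_2\log d)\rceil$. Iterating gives
$$\|r_k\|_2\le p^d+k(\log d)^k\,\eta^{1/2-1/s}.$$
Since $k=O(d/\log d)$, we have $k(\log d)^k=e^{o(d)}$. Also $\eta^{1-2/s}\le6p^{(1-\delta/2)d}$. Therefore $\|r_k\|_2^2\le e^{o(d)}p^{(1-\delta/2)d}$, which is at most $p^{(1-\delta)d}$ for large $d$.
\end{proof}

\section{Lower Bounds on the Number of Rounds}

We begin with two elementary limits that hold for any number of rounds and any memory. Assume $pm\ge d$. A uniformly random set of $\lfloor pm\rfloor$ workers contains all holders of a given part with probability at least $(p-d/m)^d$. The adversary can silence one such set in every round, so the error is at least $(p-d/m)^d$. For $m/d\to\infty$, the exponent in Theorem \ref{thm:upper}(2) is therefore optimal up to $\delta$. The adversary can also hide any $\lfloor pm/d\rfloor$ parts. Exponentially small error thus requires a number of parts that is exponential in $d$.

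To bound the progress made in one round, we use the following result.

\begin{lemma}[Dual-set spectral sparsification, \cite{bdm}]\label{lem:bdm}
Let $X,U\subseteq\real^n$ be nonzero subspaces, and let $\kappa$ be an integer with $\dim X<\kappa\le n$. There are weights $\omega_i\ge0$, at most $\kappa$ of them nonzero, such that for all $x\in X$ and $u\in U$,
$$\frac1n\sum_i\omega_ix_i^2\ge\Big(1-\sqrt{\tfrac{\dim X}{\kappa}}\Big)^2\|x\|_2^2,\qquad\frac1n\sum_i\omega_iu_i^2\le\Big(1+\sqrt{\tfrac{\dim U}{\kappa}}\Big)^2\|u\|_2^2.$$
\end{lemma}

\begin{theorem}\label{thm:lower}
Suppose $4(M+1)\le\lfloor pm/d\rfloor$. For every $n$ and every placement with replication $d$, every $k$-round protocol with memory $M$ has error at least $\big(\frac{p}{25d}\big)^k$.
\end{theorem}

\begin{proof}
Let $\kappa=\lfloor pm/d\rfloor$. If $n<\kappa$, the adversary can hide every part, so assume $n\ge\kappa$. Define $\epsilon_t=\min_{v\in V_t}\|\ones-v\|_2^2$, so that $\epsilon_0=1$.

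Once the server has announced round $t$, set
$$X=V_{t-1}+\spn\{\ones\},\qquad U=X+\spn\{E^t_1,\dots,E^t_m\}.$$
Then $\dim X\le\kappa/4$ and $\dim U\le5m/4$. Let $\omega$ be given by Lemma \ref{lem:bdm}. The adversary silences every worker that stores a part in the support of $\omega$. There are at most $\kappa d\le pm$ such workers.

Any $v\in V_t$ can be written as $v'+v''$, where $v'\in V_{t-1}$ and $v''\in\spn\{E_j^t:j\in S_t\}$. The vector $v''$ vanishes on the support of $\omega$. Since $\ones-v\in U$ and $\ones-v'\in X$,
$$\Big(1+\sqrt{\tfrac{5m}{4\kappa}}\Big)^2\|\ones-v\|_2^2\ge\frac1n\sum_i\omega_i(1-v_i)^2=\frac1n\sum_i\omega_i(1-v'_i)^2\ge\frac{\epsilon_{t-1}}4.$$
The factor on the left is at most $9m/(2\kappa)$ because $\kappa\le m$. Also $\kappa\ge4pm/(5d)$ because $\kappa\ge4$. Hence
$$\epsilon_t\ge\frac{\kappa}{18m}\,\epsilon_{t-1}\ge\frac p{25d}\,\epsilon_{t-1},$$
and the theorem follows by induction.
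\end{proof}

Combining the two theorems gives the round complexity.

\begin{corollary}\label{cor:rounds}
Fix $p,\delta\in(0,1)$. Let $m$ and $n$ be as in Theorem \ref{thm:upper}, with $d$ large, and let $1\le M\le\lfloor pm/d\rfloor/4-1$. Let $k^*(\epsilon)$ be the least number of rounds in which some placement with replication $d$ and some protocol with memory $M$ achieve error at most $\epsilon$. Then
$$k^*(\epsilon)=\Theta\Big(\frac{\log(1/\epsilon)}{\log d}\Big)\qquad\text{for }p^{(1-\delta)d}\le\epsilon\le1/d,$$
with constants that depend only on $p$ and $\delta$. Moreover, for $e^{-cd/4}\le\epsilon<1$,
$$\frac{\log(1/\epsilon)}{\log(25d/p)}\le k^*(\epsilon)\le\left\lceil\frac{\log(1/\epsilon)}{\log(d/C)}\right\rceil,$$
where $c$ and $C$ are the constants of Theorem \ref{thm:upper}.
\end{corollary}

\begin{proof}
The lower bound holds for all $\epsilon$ by Theorem \ref{thm:lower}. If $\epsilon\ge e^{-cd/4}$, the displayed upper bound is at most $cd/\log d$ for large $d$, so Theorem \ref{thm:upper}(1) applies. Otherwise $\log(1/\epsilon)\ge cd/4$, and Theorem \ref{thm:upper}(2) uses at most $(4C/c)\log(1/\epsilon)/\log d$ rounds.
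\end{proof}

We next allow the server to keep every message. Call a placement \emph{$\Gamma$-spread} if each worker stores at most $\Gamma n/m$ parts and any two workers share at most $\Gamma n/m^2$ parts. By \eqref{eq:binomial} and a union bound, the random placement of Theorem \ref{thm:upper} is $3d^2$-spread with probability tending to $1$ as $m\to\infty$.

\begin{theorem}\label{thm:memory}
Fix $p,d,k,\Gamma$ and let $m\to\infty$. Consider $k$-round protocols with unlimited memory on $\Gamma$-spread placements with replication $d$. Suppose that the output always has the form
$$v=\sum_{t\le k}\sum_{j\in S_t}w_{jt}E_j^t\qquad\text{with}\qquad\|w_{jt}E_j^t\|_\infty\le A_m,$$
where $A_m=o(\sqrt m)$. Then the error is at least
$$\Big(\frac p{p+(1-p)d}\Big)^k-o(1).$$
\end{theorem}

\begin{proof}
Fix $p_0\in(0,p)$, and let each worker straggle independently with probability $p_0$ in each round. With probability $1-o(1)$ this is a legal play for the adversary. After an illegal round, we let the server request zero vectors.

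Put $x_j^t=1/p_0-1$ if worker $j$ straggles in round $t$, and $x_j^t=-1$ otherwise. These variables are independent and centered, with variance $(1-p_0)/p_0$. Define
$$\psi_i=\prod_{t=1}^k\Big(1+\sum_{j\text{ stores }i}x_j^t\Big).$$
Then $\|\psi\|_\infty=O(1)$, $\EE\ip{\psi}{\ones}=1$ and $\EE\|\psi\|_2^2\le(1+d(1-p_0)/p_0)^k$. Changing one $x_j^t$ changes $\ip{\psi}{\ones}$ and $\|\psi\|_2^2$ by $O(1/m)$. By Efron--Stein, both have variance $O(1/m)$.

Let $\hat E_j^t=E_j^t/\|E_j^t\|_\infty$, with $\hat E_j^t=0$ if $E_j^t=0$. Fix $j$ and $t$. Condition on all rounds before $t$ and on $x_j^1,\dots,x_j^k$, and suppose that $j\in S_t$. This determines $\hat E_j^t$. For every part $i$ stored by $j$, the $t$-th factor of $\psi_i$ has conditional mean zero, since $x_j^t=-1$. It is also conditionally independent of the other factors. So $\ip{\psi}{\hat E_j^t}$ has conditional mean zero. Each of the at most $km$ remaining variables changes this inner product by $O(m^{-2})$, so its conditional variance is $O(m^{-3})$. Summing over $j$ and $t$ gives
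$$\EE\sum_{t\le k}\sum_{j\in S_t}|\ip{\psi}{\hat E_j^t}|=O(m^{-1/2}).$$
As $A_m=o(\sqrt m)$, it follows that $\ip{\psi}{v}\to0$ in probability. Some legal play therefore has
$$\|\ones-v\|_2^2\ge\frac{\ip{\psi}{\ones-v}^2}{\|\psi\|_2^2}\ge\Big(\frac{p_0}{p_0+(1-p_0)d}\Big)^k-o(1).$$
Letting $p_0\uparrow p$ completes the proof.
\end{proof}

\section{Convergence of Gradient Descent}

We now translate these bounds into guarantees for minimizing $f=\frac1n\sum_if_i$. Assume that $f$ is $L$-smooth, has minimum value $f^*$, and satisfies the Polyak--\L{}ojasiewicz inequality $|\nabla f(x)|^2\ge2\mu(f(x)-f^*)$ with $0<\mu\le L$. Assume also that
$$\frac1n\sum_i|\nabla f_i(x)|^2\le\sigma_0^2+\sigma_1^2|\nabla f(x)|^2\qquad\text{for all }x.$$
We run $x_{t+1}=x_t-\hat g_t/L$, where $\hat g_t$ is the output of a protocol applied to $g_i=\nabla f_i(x_t)$. The argument below is the standard one of \cite{karimi}. It was applied to gradient codes with random stragglers in \cite{erasurehead}.

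\begin{corollary}\label{cor:gd}
If the protocol has error at most $\epsilon$ and $\epsilon\sigma_1^2\le1/2$, then for every behavior of the adversary,
$$f(x_T)-f^*\le\Big(1-\frac\mu{2L}\Big)^T\big(f(x_0)-f^*\big)+\frac{\epsilon\sigma_0^2}\mu .$$
\end{corollary}

\begin{proof}
Smoothness and \eqref{eq:cs} give
$$f(x_{t+1})\le f(x_t)-\frac{|\nabla f(x_t)|^2}{2L}+\frac{|\hat g_t-\nabla f(x_t)|^2}{2L}\le f(x_t)-\frac{|\nabla f(x_t)|^2}{4L}+\frac{\epsilon\sigma_0^2}{2L}.$$
Apply the Polyak--\L{}ojasiewicz inequality and sum the geometric series.
\end{proof}

By Theorem \ref{thm:upper}, two rounds per step already lower the guaranteed noise floor from order $1/d$ to order $1/d^2$. With $O(d/\log d)$ rounds per step, it becomes $p^{(1-\delta)d}\sigma_0^2/\mu$.

\begin{remark}
Moving the iterate between rounds does not avoid Theorem \ref{thm:lower}. Let $f_i(x)=\frac12|x-g_i|^2$ with orthonormal $g_i$. Consider a deterministic method that starts at $0$ and keeps its iterate in the span of its $M$ stored vectors, with $M$ as in that theorem. A coded gradient at $x$ is $\ip{E_j^t}{\ones}x-g[E_j^t]$, so the method is a protocol in the sense of Section \ref{sec:setup}. Since $f(g[v])-f^*=\|\ones-v\|_2^2\,(f(0)-f^*)$, the adversary can force relative suboptimality at least $(p/25d)^k$ after $k$ rounds in total.
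\end{remark}

\section{Conclusion}

We determined the trade-off between rounds, replication and error for linear gradient aggregation with adversarial stragglers and a server of bounded memory. Each round reduces the squared error by a factor of order $d$ until the error is exponentially small, and no such protocol is faster. The accuracy available under random stragglers is reached, up to an arbitrarily small loss in the exponent, after $\Theta(d/\log d)$ rounds.

Two questions remain open. The first is whether a specially designed placement lets a server that stores all messages beat the rate $(C/d)^k$. Theorem \ref{thm:memory} rules this out only for spread placements and moderate coefficients. The second is the leading constant in the number of rounds for errors between $p^d$ and $e^{-cd}$. Finally, our constants are large and we have not optimized the server's computation, so a practical version of the protocol would require further work.

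\end{document}
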